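# How Tight Is the Principal Components Box Around a Convex Bump?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal distribution, the smallest box around the bump is parallel to the principal components. We determine how much of this property survives for log-concave distributions in dimension $p$. In the worst case, the principal components box exceeds the smallest one by a factor $(1+o(1))\,p/\sqrt{6e\log p}$ per side. The best previous lower bound was $\sqrt p$. We then prove that no rotation chosen from the covariance matrix, even at random, has a smaller leading constant. For uniform distributions on planar convex bodies, the worst ratio of areas is exactly 2.

**Key words:** Bounding boxes, Bump hunting, Log-concave distributions, Minimax lower bounds, Principal components.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) describes bumps by boxes parallel to the coordinate axes, so its output depends on the choice of axes. Dazard and Rao (2010) proposed rotating first to sparse principal components. Díaz-Pachón, Dazard and Rao (2014) gave a geometric reason for using principal components (PCs). The bump of a normal distribution is an ellipsoid, and the PC rotation yields the box of least volume around it (their Proposition 1). They also suggested that their approach extends to symmetric distributions with finite second moments. Liu et al. (2023) continued the study of minimal boxes for normal and Laplace distributions.

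The closest earlier work beyond these families comes from computational geometry. Dimitrov, Knauer, Kriegel and Rote (2009) considered the uniform distribution on a convex body and asked for the worst ratio between the volumes of the PC box and the minimal box. They placed it between $2$ and $2.104$ for $p=2$, and between $4$ and $7.81$ for $p=3$. In higher dimensions they obtained only lower bounds, reaching $p^{p/2}$, or $\sqrt p$ per side, when $p$ is a power of two. We know of no later improvement.

Much worse bumps exist. Take a body with identity covariance that is a cube in most directions, but has spikes of length about $p$ in the remaining $p/\log p$ directions. A box adapted to this body has sides of bounded geometric mean, because the spikes are few. Yet almost every principal axis can have a component of about $1/\sqrt{\log p}$ along some spike. Almost every side of the PC box then has length of order $p/\sqrt{\log p}$.

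We show that this example is asymptotically the worst possible, including its constant, among all log-concave distributions. We also show that no other use of the covariance matrix improves the guarantee.

Section 2 fixes notation and Section 3 constructs the example. Section 4 proves the matching upper bound (Theorem 1). It also settles the planar case and improves both bounds in dimension three (Proposition 2). Section 5 proves the lower bound for all covariance rules (Theorem 2), and Section 6 discusses what remains open.

## 2 Notation and basic concepts

Let $p\ge2$, and let $X$ be a random vector in $\mathbb R^p$ with an upper semicontinuous log-concave density $f$ and covariance matrix $\Sigma$. For $0<\beta<1$, a *bump of probability $\beta$* is a level set $K=\{f\ge\tau\}$ with $\mathbf P[X\in K]=\beta$. It is a convex body. By the case $\beta=1$ we mean that $X$ is uniform on a convex body $K$, and we put $\tau=1/\mathrm{Vol}(K)$. Asymptotic notation refers to $p\to\infty$ with $\beta$ fixed.

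For a vector $a$ and an orthonormal basis $U=(u_1,\dots,u_p)$, define
$$w_K(a)=\max_{x,y\in K}\langle a,x-y\rangle,\qquad B_U(K)=\prod_{i=1}^pw_K(u_i),\qquad B^*(K)=\min_UB_U(K).$$
Thus $B_U(K)$ is the volume of the smallest box with axes $U$ that contains $K$. The *loss per side* is
$$L(K,U)=\big(B_U(K)/B^*(K)\big)^{1/p}.$$

### 2.1 Principal Components

A *PC basis* is an orthonormal basis of eigenvectors of $\Sigma$. Let $\kappa_p(\beta)$ be the supremum of $L(K,U)$ over all distributions as above, their bumps of probability $\beta$, and their PC bases. We write
$$\psi_p=\frac{p}{\sqrt{6e\log p}}.$$

**Remark 1.** Ties between eigenvalues do not affect $\kappa_p(\beta)$. Arbitrarily small dilations along a given PC basis make the eigenvalues distinct, and the loss is continuous under these dilations.

**Remark 2.** Let $K=-K$, and let $X$ have density proportional to $\exp(-c\|x\|_K^2)$. For an ellipsoid $K$ this is the normal model. In general $X$ is a uniform point of $K$ times an independent scalar, so for a suitable $c$ it has the covariance of the uniform distribution on $K$. Its bumps are the dilates of $K$. Hence lower bounds proved with symmetric bodies for $\beta=1$ hold for every $\beta$.

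### 2.2 Log-concave Distributions

A random vector is *isotropic* if it has mean zero and identity covariance. A body is isotropic if its uniform distribution is. Log-concavity is preserved by linear maps and by conditioning on convex sets. We also use three known results.

* **(F1)** A real isotropic log-concave variable $Y$ has density at most $1$ and satisfies $\mathbf P[Y>0]\ge1/e$. Its fourth moment is bounded by an absolute constant (Lovász and Vempala, 2007).
* **(F2)** $\mathbf{Var}(\log f(X))\le p$. This is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016, Theorem 2.3).
* **(F3)** An isotropic log-concave vector $Y$ in $\mathbb R^k$ satisfies $\mathbf{Var}(|Y|^2)\le Ck$, with $C$ absolute (Klartag and Lehec, 2025, Theorem 1.1).

These three results are needed only for the upper bound with $\beta<1$.

## 3 Spiked Cubes: a Family of Difficult Bumps

Let $h_1,\dots,h_n,z_{n+1},\dots,z_p$ be an orthonormal basis, with $1\le n<p$. Put $q=p-n$ and
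$$\alpha^2=\frac{(p+1)(p+2)}2,\qquad \gamma^2=\frac{3(p+1)(p+2)}{(q+1)(q+2)}.$$
The *spiked cube* with spikes $h_j$ and cube axes $z_j$ is the symmetric polytope
$$K=\Big\{\sum_jx_jh_j+\sum_jy_jz_j:\ \frac{\|x\|_1}\alpha+\frac{\|y\|_\infty}\gamma\le1\Big\}.$$
It is the convex hull of a cross-polytope and a cube, so
$$w_K(a)=2\max\Big\{\alpha M(a),\ \gamma\sum_{j>n}|\langle a,z_j\rangle|\Big\},\qquad M(a):=\max_{j\le n}|\langle a,h_j\rangle|.\tag{1}$$
A related body, the product of a cube and a cross-polytope, is an extremal example in Bizeul (2026).

**Lemma 1.** *Every spiked cube is isotropic.*

*Proof.* For a norm on $\mathbb R^d$, the density proportional to $e^{-\|\cdot\|}$ is that of a uniform point of the unit ball times an independent Gamma$(d+1)$ variable. Its covariance is therefore $(d+1)(d+2)$ times that of the ball. Under the density proportional to $e^{-\|x\|_1-\|y\|_\infty}$, the vectors $x$ and $y$ are independent, with covariances $2I$ and $\frac13(q+1)(q+2)I$. Dividing by $(p+1)(p+2)$ gives $\alpha^{-2}I$ and $\gamma^{-2}I$. ∎

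**Proposition 1.** *For every $\beta\in(0,1]$, $\kappa_p(\beta)\ge(1-o(1))\psi_p$.*

*Proof.* Let $b=\lceil\log p\rceil$ and $n=\lfloor p/b\rfloor$. Take the spiked cube with
$$h_j=b^{-1/2}\big(e_{(j-1)b+1}+\dots+e_{jb}\big)$$
and any cube axes. By Lemma 1, the standard basis $U$ is a PC basis. By (1), $w_K(e_i)\ge2\alpha/\sqrt b$ for $i\le nb$. Fewer than $b$ widths remain, and each is at least $2\gamma$. Hence
$$B_U(K)^{1/p}\ge(1-o(1))\sqrt2\,p/\sqrt{\log p}.$$

For a competing basis, keep the $z_j$ and rotate the $h_j$ by the orthogonal discrete cosine matrix of order $n$. Its entries are at most $\sqrt{2/n}$ in absolute value, so (1) gives
$$B^*(K)^{1/p}\le2\gamma\big(\alpha\sqrt{2/n}\big)^{n/p}=(1+o(1))\sqrt{12e}.$$
Here we used $\gamma\to\sqrt3$, $\alpha\sqrt{2/n}=p^{1/2+o(1)}$ and $n/p\sim1/\log p$. Divide the two bounds and apply Remark 2. ∎

## 4 Comparison of the PC Box and the Minimal Box

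We first bound widths in terms of variances. The next lemma is standard.

**Lemma 2.** *A log-concave distribution on an interval of length $w$ has variance at most $w^2/12$.*

*Proof.* Let $g$ be a log-concave density on $[0,1]$, and let $g_\lambda\propto e^{\lambda y}$ be the density on $[0,1]$ with the same mean. The set $\{g\ge g_\lambda\}$ is an interval, with endpoints $c$ and $d$, say. Integrating $(g-g_\lambda)(y-c)(y-d)\le0$ shows that the variance of $g$ is at most that of $g_\lambda$. The latter is
$$\frac{d^2}{d\lambda^2}\log\frac{\sinh(\lambda/2)}{\lambda/2}=\sum_{k\ge1}\frac{d^2}{d\lambda^2}\log\Big(1+\frac{\lambda^2}{4\pi^2k^2}\Big)\le\sum_{k\ge1}\frac1{2\pi^2k^2}=\frac1{12}.\qquad∎$$

For $\beta=1$, the following bound is a variant of the radius bound of Kannan, Lovász and Simonovits (1995), and its symmetric case is classical. We prove it because we need the exact constant, also for level sets.

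**Lemma 3.** *Let $X$ be isotropic, with a bump $K$ of probability $\beta$. Then $\operatorname{diam}K\le(\sqrt2+o(1))p$. If $\beta=1$, then $\operatorname{diam}K\le\sqrt{2(p+1)(p+2)}$.*

*Proof.* Let $\Delta=(\log f(X)-\log\tau)_+$. If $\beta=1$, then $\Delta=0$. Otherwise $\mathbf P[f(X)<\tau]=1-\beta$, so (F2) and Chebyshev's inequality give $\mathbf E\log f(X)-\log\tau\le\sqrt{p/(1-\beta)}$. Hence $\mathbf E\Delta^2=O(p)$.

Fix a unit vector $u$ and put $Y=\langle X,u\rangle$. Let $[y_-,y_+]$ be the projection of $K$ on $u$, with $y_+$ attained at $x\in K$. For $\varphi\ge0$ and $0<\varepsilon<1$, a change of variables and the inequality $f(y+\varepsilon(x-y))\ge f(y)^{1-\varepsilon}\tau^\varepsilon$ give
$$\mathbf E\varphi(X)\ge(1-\varepsilon)^p\,\mathbf E\big[\varphi(X+\varepsilon(x-X))(1-\varepsilon\Delta)\big].$$
Take $\varphi(y)=(\langle y,u\rangle-t)_+^k$ with $k\in\{1,2\}$, and differentiate at $\varepsilon=0$. With $m_k=\mathbf E(Y-t)_+^k$ and $m_0=\mathbf P[Y>t]$, we obtain
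$$k(y_+-t)\,m_{k-1}\le(p+k)\,m_k+\mathbf E[(Y-t)_+^k\Delta].\tag{2}$$
The mirror inequality holds for $t-y_-$ and $m_k'=\mathbf E(t-Y)_+^k$, with $m_0'=\mathbf P[Y<t]$. Note that
$$m_0+m_0'=1,\qquad m_1-m_1'=-t,\qquad m_2+m_2'=1+t^2.$$

*Case $\beta=1$.* Put $r=(y_+-t)/(p+1)$ and $r'=(t-y_-)/(p+1)$. By (2) and its mirror with $k=1$, the quantity $t+r-r'$ is nonpositive at $t=y_-$ and nonnegative at $t=y_+$. Choose $t\in[y_-,y_+]$ with $r-r'=-t$. With $\theta=2(p+1)/(p+2)\ge4/3$, the four inequalities read
$$m_1\ge rm_0,\qquad m_1'\ge r'm_0',\qquad m_2\ge\theta rm_1,\qquad m_2'\ge\theta r'm_1'.\tag{3}$$
Therefore
$$1+t^2\ge\theta(rm_1+r'm_1')=\theta(r'm_1+rm_1'+t^2)\ge\theta(rr'+t^2)=\tfrac\theta4\big((r+r')^2+3t^2\big).$$
This gives $(r+r')^2\le4/\theta$, which is the claim.

*Case $\beta<1$.* Put $r=\max(y_+,0)/p$ and $r'=\max(-y_-,0)/p$. For bounded $t$, the last term of (2) is $O(\sqrt p)$, by (F1) and the Cauchy–Schwarz inequality. Taking $t=0$ and $k=1$, and using (F1), shows that $r$ and $r'$ are bounded. Now take $t=r'-r$. Then (3) holds with $\theta=2$, up to additive errors $O(p^{-1/2})$. The same computation gives $(r+r')^2\le2+o(1)$. ∎

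These two lemmas already improve the known upper bounds in low dimension.

**Proposition 2.** *For every $p\ge2$, $\kappa_p(1)^2\le(p+1)(p+2)/6$. The worst volume ratios in dimensions two and three satisfy*
$$\kappa_2(1)^2=2,\qquad 4.62<\frac{125}{27}\le\kappa_3(1)^3\le\Big(\frac{10}3\Big)^{3/2}<6.09.$$

*Proof.* By Lemma 3 applied to $\Sigma^{-1/2}K$, a PC box has volume at most $(2(p+1)(p+2))^{p/2}\sqrt{\det\Sigma}$. By Lemma 2 and Hadamard's inequality, every orthonormal basis $U$ satisfies
$$B_U(K)\ge\prod_i(12\,u_i^T\Sigma u_i)^{1/2}\ge12^{p/2}\sqrt{\det\Sigma}.$$
This proves the upper bounds.

Every orthonormal basis is a PC basis for a cube. The diagonals of a square give the ratio $2$, as in Dimitrov et al. (2009). In dimension three, the vector $(-1,2,2)/3$ and its cyclic shifts give $(5/3)^3$. ∎

When $\beta<1$, we also need to know that conditioning on a box changes the covariance little.

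**Lemma 4.** *Let $X$ be isotropic and log-concave, and let $S$ be its covariance given an event of probability at least $\beta$. Then $S\preceq I/\beta$ and $\det S\ge e^{-O(\sqrt p)}$.*

*Proof.* The first claim is immediate, and $S=I$ if $\beta=1$. Let $s_1\le\dots\le s_p$ be the eigenvalues of $S$. By (F1), each conditional one-dimensional marginal has density at most $1/\beta$, so $s_1\ge\beta^2/12$.

The conditional mean has norm at most $\beta^{-1/2}$. Apply (F3) and the Cauchy–Schwarz inequality to the projection of $X$ on the first $k$ eigenvectors. This gives
$$ks_k\ge s_1+\dots+s_k\ge k-\sqrt{Ck/\beta}-1/\beta.$$
The two bounds imply $\log s_k\ge-C_\beta/\sqrt k$ for all $k$. Sum over $k$. ∎

The upper bound rests on a trade-off. The PC box can be very long only if the bump is long in many directions, and each such direction also enlarges the minimal box.

**Theorem 1.** *For every fixed $\beta\in(0,1]$,*
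$$\kappa_p(\beta)=(1+o(1))\frac p{\sqrt{6e\log p}}.$$

*Proof.* Proposition 1 is the lower bound. For the upper bound, center $X$, let $U$ be a PC basis, and put $X'=\Sigma^{-1/2}X$ and $K'=\Sigma^{-1/2}K$. The map $\Sigma^{-1/2}$ sends a minimal box to a parallelepiped
$$P=\{x:\|A(x-x_0)\|_\infty\le\sqrt3\}\supseteq K'.$$
Since the $u_i$ are eigenvectors of $\Sigma$,
$$L(K,U)=\frac{|\det A|^{1/p}}{\sqrt{12}}\Big(\prod_iw_{K'}(u_i)\Big)^{1/p}.\tag{4}$$
Let $\eta=(\log p)/\sqrt p$. Suppose that exactly $m=\delta p$ singular values of $A$ are smaller than $\eta$, and let $\Pi$ be the projection on the corresponding right singular vectors.

*The widths.* Let $D=\operatorname{diam}K'$. Every $x\in K'-K'$ satisfies $|x|\le D$ and $|x-\Pi x|\le|Ax|/\eta\le\sqrt{12}\,p/\log p$. Thus $w_{K'}(u_i)\le D|\Pi u_i|+\sqrt{12}\,p/\log p$. Since $\sum_i|\Pi u_i|^2=m$,
$$\Big(\prod_iw_{K'}(u_i)\Big)^{1/p}\le\frac1p\sum_iw_{K'}(u_i)\le D\sqrt\delta+\frac{\sqrt{12}\,p}{\log p}.\tag{5}$$

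*The determinant.* Let $S$ be the covariance of $X'$ given $X'\in P$. By Lemma 2, the diagonal entries of $ASA^T$ are at most $1$. So the squared singular values of $AS^{1/2}$ sum to at most $p$. By Lemma 4, the $m$ smallest singular values are at most $\eta/\sqrt\beta$. The product of the others is at most $(p/(p-m))^{(p-m)/2}\le e^{m/2}$, an empty product being $1$. Using Lemma 4 again,
$$|\det A|^{1/p}\le(1+o(1))\,e^{-\delta\ell/2},\qquad \ell:=\log\frac{\beta p}{e\log^2p}\sim\log p.\tag{6}$$

Insert (5), (6) and Lemma 3 into (4):
$$L(K,U)\le(1+o(1))\Big(\frac p{\sqrt6}\sqrt\delta\,e^{-\delta\ell/2}+\frac p{\log p}\Big).$$
The maximum of $\sqrt\delta\,e^{-\delta\ell/2}$ is $(e\ell)^{-1/2}$, and the theorem follows. ∎

## 5 Comparison with Other Covariance Rules

A *covariance rule* assigns to each $\Sigma$ a probability distribution on orthonormal bases. Only the axes are restricted: the sides of the box are still fitted optimally to $K$.

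A deterministic rule is defeated by rotating the example of Proposition 1. That argument fails for randomized rules, since a random basis is nearly orthogonal to all the spikes. We therefore make the eigenvalues of $\Sigma$ so different that mixing the axes is expensive, and then hide the spikes at random, following the minimax principle of Yao (1977).

### 5.1 Widely Separated Eigenvalues

For $T>1$, let $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_j=T^{p-j}$. Let $F_i=\operatorname{span}(e_1,\dots,e_i)$.

**Lemma 5.** *(a) If $K$ is a convex body and $a_1,\dots,a_p$ is a basis with $a_i\in F_i$, then*
$$\limsup_{T\to\infty}\frac{B^*(\Lambda K)}{\det\Lambda}\le\frac{\prod_iw_K(a_i)}{|\det(a_1,\dots,a_p)|}.$$
*(b) There is $T_0(p)$ such that, for $T\ge T_0(p)$, every orthonormal basis either satisfies $\prod_i|\Lambda u_i|\ge p^{2p}\det\Lambda$, or can be ordered so that $u_{ii}^2>1-1/p$ for all $i$.*

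*Proof.* (a) Rescale so that $a_{ii}=1$. Then $v_i=\sigma_i\Lambda^{-1}a_i\to e_i$. Gram–Schmidt in the order $p,\dots,1$ gives orthogonal vectors $v_i'=v_i+\sum_{j>i}c_{ij}v_j$, with $c_{ij}\to0$ and $|v_i'|\to1$. The claim follows from
$$\frac{w_{\Lambda K}(v_i')}{\sigma_i}=w_K\Big(a_i+\sum_{j>i}c_{ij}\frac{\sigma_j}{\sigma_i}a_j\Big)\longrightarrow w_K(a_i).$$

(b) Let $J_i$ take the value $j$ with probability $u_{ij}^2$, and let $Z_i=\log\sigma_{J_i}^2-\mathbf E\log\sigma_{J_i}^2$. The matrix $(u_{ij}^2)$ is doubly stochastic, and $\mathbf Ee^{Z_i}\ge1$. Hence
$$\frac{\prod_i|\Lambda u_i|^2}{(\det\Lambda)^2}=\prod_i\mathbf Ee^{Z_i}\ge\max_i\mathbf E(Z_i)_+=\frac12\max_i\mathbf E|Z_i|.$$
At most one value of $Z_i$ lies in $(-\log T,\log T)$. So if some $i$ has $\max_ju_{ij}^2\le1-1/p$, the right side is at least $(\log T)/(2p)$. This exceeds $p^{4p}$ for large $T$. Otherwise each $u_i$ has a coordinate whose square exceeds $1-1/p\ge1/2$, and these coordinates are distinct. ∎

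### 5.2 A Random Spiked Cube

For large $p$, put
$$b=\lceil\log p\rceil,\qquad s=\lfloor p/b^2\rfloor,\qquad m=bs,\qquad k=\lceil\sqrt p\rceil,\qquad n=m+k.$$
Then $p-b^2<mb\le p$.

Fix orthogonal $s\times s$ matrices $R_1,\dots,R_b$ such that all entries of $R_lR_r^T$, for $l\ne r$, are at most $\epsilon_0=4\sqrt{(\log p)/s}$ in absolute value. Independent Haar matrices have this property with positive probability, since each entry violates it with probability at most $2p^{-8}$. Stack them into an $m\times s$ matrix $R$, and put
$$Q=I_m-\tfrac2bRR^T.$$
As $R^TR=bI_s$, the matrix $Q$ is an orthogonal reflection. Its diagonal blocks are $(1-2/b)I_s$, and its other entries are at most $2\epsilon_0/b$ in absolute value.

The random spiked cube $K$ is built in three steps, none of which depends on $T$.

1. *Main spikes.* Stack $Q$, then $b-1$ copies of $I_m$, then $p-mb$ zero rows, and divide by $\sqrt b$. Permute rows $m+1,\dots,mb$ uniformly at random. Multiply each row by an independent uniform sign. Call the result $H$. Its columns $h_1,\dots,h_m$ are orthonormal. Let $E$ be their span.
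2. *Extra spikes.* Given $H$, let $h_{m+1},\dots,h_n$ be a uniformly random orthonormal $k$-frame in $E^\perp$.
3. *Cube axes.* For $i=n+1,\dots,p$, choose by a fixed measurable rule a unit vector $z_i\in F_i$ orthogonal to the $i-1$ vectors already chosen.

The block $Q$ will provide a small box to anyone who knows the signs. The extra spikes will penalize any attempt to cancel the main spikes without knowing them.

**Lemma 6.** *Condition on $H$ and fix a vector $a$. With probability $1-o(1/p)$,*
$$\max_{m<j\le n}|\langle a,h_j\rangle|\le4|a|\sqrt{\frac{\log p}p}\qquad\text{and}\qquad M(a)\ge\frac{|a|}3\sqrt{\frac{\log p}p}.$$

*Proof.* Let $a'$ be the projection of $a$ on $E^\perp$. The first maximum is distributed as $|a'|\max_{j\le k}|g_j|/|g|$, with $g$ standard normal in $\mathbb R^{p-m}$. By the normal and chi-square tail bounds, with probability $1-o(1/p)$,
$$\tfrac34\sqrt{\log p}\le\max_{j\le k}|g_j|\le3\sqrt{\log p},\qquad \tfrac34\sqrt p\le|g|\le\tfrac32\sqrt p.$$
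The first of these inequalities fails with probability $(1-p^{-9/32-o(1)})^k$. This proves the upper bound, and also the lower bound when $|a'|\ge|a|/\sqrt2$. Otherwise the main spikes give $M(a)\ge|a|/\sqrt{2m}$, and $m\le p/\log p$. ∎

**Lemma 7.** *There is a deterministic $T=T(p)\ge T_0(p)$ such that, with probability $1-o(1)$,*
$$\big(B^*(\Lambda K)/\det\Lambda\big)^{1/p}\le(1+o(1))\sqrt{12e}.$$

*Proof.* We choose vectors $a_i\in F_i$ for Lemma 5(a).

For $i\le s$, take $a_i=e_i$. For $m<i\le n$, take orthonormal vectors $a_i\in F_i\cap E^\perp$ that depend only on $H$. They exist because $\dim(F_i\cap E^\perp)\ge i-m$. These $s+k$ vectors have widths at most $2\alpha$, by Lemma 3. For $i>n$, take $a_i=z_i$, of width $2\gamma$.

Now let $s<i\le m$. Write $i=(r-1)s+j$ with $2\le r\le b$ and $1\le j\le s$. Let $y_i\in\mathbb R^m$ have first block $R_1R_r^Te_j$ and all other blocks zero. Put $\tilde a_i=e_i+(b/2-1)y_i$. Since $R^Te_i=R^Ty_i=R_r^Te_j$,
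$$Q\tilde a_i=e_i+(b/2-1)y_i-RR_r^Te_j.$$
Block $r$ of this vector vanishes, and all its other entries are at most $b\epsilon_0$ in absolute value.

Obtain $a_i\in F_i$ by padding $\tilde a_i$ with zeros and applying the row signs of $H$. Then $H^Ta_i=Q\tilde a_i/\sqrt b$ and $|a_i|\le b$. By (1) and Lemma 6, with probability $1-o(1)$, all these vectors satisfy
$$w_K(a_i)\le2\max\Big\{\alpha\sqrt b\,\epsilon_0,\ 4\alpha b\sqrt{\tfrac{\log p}p},\ \gamma b\sqrt p\Big\}\le Cb^2\sqrt p.$$

It remains to bound the determinant. In the basis $(h_1,\dots,h_n,z_{n+1},\dots,z_p)$, the matrix of the $a_i$ is block triangular, with diagonal blocks of sizes $m$, $k$ and $p-n$. The first has absolute determinant $b^{-m/2}$, and the last is the identity.

For the middle block, realize the extra spikes as $G(G^TG)^{-1/2}$, where the $k$ columns of $G$ are independent standard normal vectors in $E^\perp$. Its absolute determinant is $|\det G_0|/\sqrt{\det G^TG}$, with $G_0$ a $k\times k$ standard normal matrix. The numerator is a product of $k$ chi variables, each smaller than $1/p$ with probability at most $1/p$. By Hadamard's inequality, the denominator is at most $(2\sqrt p)^k$ with probability $1-o(1)$. So the ratio is at least $p^{-2k}$ with probability $1-o(1)$.

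On these events, Lemma 5(a) gives
$$\limsup_{T\to\infty}\frac{B^*(\Lambda K)}{\det\Lambda}\le b^{m/2}p^{2k}(2\alpha)^{s+k}(Cb^2\sqrt p)^m(2\gamma)^p.$$
The $p$-th root of the right side tends to $\sqrt{12e}$, because $m/p\sim1/\log p$, $(s+k)\log p=o(p)$ and $\gamma\to\sqrt3$. By continuity of probability, for a sufficiently large deterministic $T(p)$, the ratio $B^*(\Lambda K)/\det\Lambda$ is at most twice the right side with probability $1-o(1)$. ∎

**Lemma 8.** *For every fixed orthonormal basis $U$ and every $T\ge T_0(p)$, with probability $1-o(1)$,*
$$\big(B_U(\Lambda K)/\det\Lambda\big)^{1/p}\ge(1-o(1))\sqrt2\,p/\sqrt{\log p}.$$
*Both error terms are uniform in $U$ and $T$.*

*Proof.* Lemmas 1 and 2 give $w_K(a)\ge\sqrt{12}\,|a|$. Since $w_{\Lambda K}(u_i)=w_K(\Lambda u_i)$, this settles the first alternative of Lemma 5(b).

In the second alternative, put $a_i=\Lambda u_i/(\sigma_iu_{ii})$. These vectors are deterministic, $a_{ii}=1$, and
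$$B_U(\Lambda K)/\det\Lambda\ge(1-1/p)^{p/2}\prod_iw_K(a_i).\tag{7}$$

Let $g(i)=i$ for $i\le m$. For $m<i\le mb$, let $g(i)$ be the column of the nonzero entry in row $i$ of $H$. In both cases $|H_{i,g(i)}|\ge(1-2/b)/\sqrt b$. We claim that
$$\mathbf EH_{j,g(i)}^2\le\frac{64}{mb}\qquad\text{for } j\ne i.$$
Rows $j>mb$ vanish, which leaves three cases.

* If $i,j\le m$, then $H_{j,g(i)}^2\le4\epsilon_0^2/b^3\le64/(mb)$.
* If $j\le m<i$, then $g(i)$ is uniform and row $j$ has squared norm $1/b$.
* If $m<j\le mb$, then $\mathbf P[g(j)=g(i)]\le1/m$, and the nonzero entry of row $j$ has square $1/b$.

Write $\langle a_i,h_{g(i)}\rangle=H_{i,g(i)}+N_i$. The row signs are independent of each other and of the permutation, so
$$\mathbf EN_i^2=\sum_{j\ne i}a_{ij}^2\,\mathbf EH_{j,g(i)}^2\le128\,|a_i|^2/p.$$
Thus
$$\xi_i:=\frac{3|N_i|}{|a_i|}\sqrt{\frac p{\log p}}\qquad\text{satisfies}\qquad\mathbf E\xi_i\le\frac{34}{\sqrt{\log p}}.$$

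By Markov's inequality, $\sum_{i\le mb}\xi_i\le p(\log p)^{-1/4}$ with probability $1-o(1)$. By Lemma 6, with probability $1-o(1)$ we also have $|N_i|\le\xi_iM(a_i)$ for all $i\le mb$. Then
$$\frac{1-2/b}{\sqrt b}\le|\langle a_i,h_{g(i)}\rangle|+|N_i|\le(1+\xi_i)M(a_i)\le e^{\xi_i}M(a_i).$$
The widths with $i>mb$ are at least $1$, so (1) gives
$$\prod_iw_K(a_i)\ge\Big(\frac{2\alpha(1-2/b)}{\sqrt b}\Big)^{mb}\exp\big(-p(\log p)^{-1/4}\big).$$
Insert this into (7), take $p$-th roots, and use $p-mb<b^2$. ∎

### 5.3 Optimality of the PC Rotation

**Theorem 2.** *There are covariance matrices $\Sigma_p$ and numbers $\varepsilon_p\to0$ with the following property. For every $\beta\in(0,1]$ and every covariance rule, there is a symmetric log-concave distribution with covariance $\Sigma_p$ and a bump $K$ of probability $\beta$ such that the basis $U$ drawn by the rule satisfies*
$$\mathbf P\Big[L(K,U)\ge(1-\varepsilon_p)\frac p{\sqrt{6e\log p}}\Big]\ge1-\varepsilon_p.$$
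*Consequently, the minimax expected loss over all covariance rules is $(1+o(1))\psi_p$, and the PC rotation attains it.*

*Proof.* Take $T$ from Lemma 7 and put $\Sigma_p=\Lambda^2$. By Lemma 1, every realization $K_0$ of the random spiked cube gives a body $\Lambda K_0$ with covariance exactly $\Sigma_p$. The rule's basis is therefore independent of $K_0$.

By Lemmas 7 and 8, each fixed basis has loss at least $(1-\varepsilon_p)\psi_p$ on $\Lambda K_0$ with probability at least $1-\varepsilon_p$. By Fubini's theorem, some realization $K=\Lambda K_0$ satisfies the same bound over the randomness of the rule. Remark 2 covers $\beta<1$. The last assertion follows from Theorem 1. ∎

## 6 Discussion

The exact minimality in Díaz-Pachón, Dazard and Rao (2014) fails badly for general symmetric convex bumps: the volume can be too large by a factor $p^{(1-o(1))p}$. Their recommendation still holds in a minimax sense, since no rotation computed from the covariance has an asymptotically better guarantee per side.

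A better guarantee needs more information about the bump. For example, John's theorem gives an ellipsoid $\mathcal E$ with $\mathcal E\subseteq K-K\subseteq\sqrt p\,\mathcal E$. By Hadamard's inequality, the axes of $\mathcal E$ have loss at most $\sqrt p$.

Theorem 1 is attained with covariances arbitrarily close to the identity, whereas Theorem 2 uses very ill-conditioned ones. Some spread of the eigenvalues is necessary there. For $\beta=1$ and $\Sigma=I$, Lemma 2 and the mean width bound $O(\sqrt p\log^2p)$ of Milman (2015) show that a random rotation has expected loss $O(\sqrt p\log^2p)$. We do not know the least condition number for which Theorem 2 holds. The exact ratio in dimension three also remains open.
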